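# Monopoly Pricing from a Few Revenue Totals: Sharp Exponents and a Cube-Root Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist who knows only that valuations lie in $[1,H]$ can guarantee a fraction $1/(1+\ln H)$ of the full-information revenue, and any fixed number of test prices improves this by at most a constant factor. We determine how much more the same number of observations can deliver when each one is the total revenue of a price skimming schedule. Demand is deterministic, capacity is ample, and the firm may randomize against a distribution fixed in advance. We show the following. a) For fixed $N$ and large $H$, the best competitive ratio from $N$ sequential observations is $(\ln H)^{-1/\gamma_N}$, up to powers of $\ln\ln H$. The exponents $1/\gamma_N$ are $1,\ \frac23,\ \frac{\sqrt{17}-3}{2},\ \frac12,\ \frac{11}{25},\ \frac{15}{37},\dots$, and they tend to $\frac13$. We also find the exponents for simultaneous tests. b) For $N$ between a constant multiple of $\ln\ln H$ and $\ln H$, the best ratio is $(N/\ln H)^{1/3}$, to the same accuracy. c) For every $H$, the revenue loss is at least of order $\min\{1,\ln H/(N\ln 2N)\}$, which ordinary test prices attain up to a factor of order $\ln 2N$.

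## 1 Introduction

A firm that launches a product usually has to set its price from very few observations of demand. Eren and Maglaras (2010) study this problem under the competitive ratio criterion, which compares the firm's revenue with that of a fully informed seller. When only the range $[1,H]$ of the willingness-to-pay (WtP) is known, they show that the firm should skim, that is, divide its time or its stores among many prices. On a dense price grid this guarantees the ratio $1/(1+\ln H)$. They then consider two forms of learning. In the first, the firm skims and records sales at every price, which reveals the whole demand curve. In the second, it obtains only $N$ numbers, the sales at $N$ test prices.

Consider now a chain that runs different prices in different stores, and whose pricing team receives one revenue total per test. This firm also obtains only $N$ numbers. A test price is one of its options, but so is any skimming schedule. Does it help to mix prices whose sales cannot be told apart afterwards? How far can the guarantee from $N$ observations be pushed?

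We answer these questions with policies and matching impossibility results. Throughout, the adversary knows the firm's policy but not its random draws. Our contributions are as follows.

1) For every fixed $N$ we determine the optimal ratio as $H\to\infty$, up to powers of $\ln\ln H$. We do so both for simultaneous and for sequential tests (Theorem 2.1).

2) We show that no policy beats $(N/\ln H)^{1/3}$ by more than such a factor. Simultaneous tests attain this rate, to the same accuracy, when $C\ln\ln H\le N\le\ln H$ (Theorem 2.2).

3) For every $H$, we show that mixing prices reduces the worst-case revenue loss by at most a factor of order $\ln 2N$ (Theorem 2.3).

Three observations emerge. First, skimming is a good experiment even when only its total is seen. With $N$ fixed, test prices leave the ratio at order $1/\ln H$, and so do deterministic schedules (Proposition 2.1). Four random schedules raise it to about $1/\sqrt{\ln H}$.

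Second, the gain has a simple description. Without learning, the firm earns the arithmetic mean of the revenue curve over a geometric price grid. With $N$ observations it can earn, up to a factor of order $N^2\ln\ln H$, the power mean of order $\gamma_N$. This order increases with $N$ but stays below three.

Third, the difficult markets are no longer the homogeneous ones emphasized by Eren and Maglaras. When the market size is known, a single total from a schedule with positive density identifies a homogeneous market exactly. Our hard markets have many segments, whose revenues follow a power law with tail index $\gamma_N$.

Pricing from support information alone is also studied by Bergemann and Schlag (2008) and Ball and Queyranne (2009). Allouah et al. (2023) quantify the value of one exact conversion rate. Bahamou et al. (2024) treat several rates and use their analysis to choose test prices. Chen et al. (2018) show that a geometric grid of tests is nearly optimal, and that order $\ln H$ non-adaptive value or quantile queries are needed for a constant ratio. Paes Leme et al. (2023) and Tang et al. (2026) count individual purchase decisions. In all of this work an observation concerns one point of the demand curve, so the lower bounds there do not cover the experiments allowed here.

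Our tools are closest to those of sparse recovery from linear measurements. Indyk et al. (2011) locate a dominant coordinate by subsampling and then repeatedly shrinking a candidate set with ratios of measurements. Our policy is a version of their method in which each measurement serves in two consecutive comparisons. Price and Woodruff (2013) prove the matching $\Omega(\log\log n)$ bound in dimension $n$ by hiding a spike in Gaussian noise, and we use their orthogonalization. Lemma 4.1 is a variant of the argument of Arias-Castro et al. (2013). That the exponent $1/3$ is attainable with polylogarithmically many measurements can also be deduced from the $\ell_2$ samplers of Monemizadeh and Woodruff (2010).

These results count measurements up to constant or logarithmic factors, and so do not determine the exponent for a given $N$. For that we need the exact power of a small success probability, when the size of the spike is unknown and the weights are nonnegative. The main new step is Proposition 4.1, which supplies it.

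Two limitations should be kept in mind. We restrict the number of observations, not the number of prices charged. Also, Theorems 2.1 and 2.2 concern wide valuation ranges and have large constants. They describe the value of information and are not calibrated pricing recommendations.

Section 2 gives the model and the results. Section 3 constructs the policies and Section 4 the hard markets. One technical lemma is proved in the Appendix.

## 2 Pricing with Aggregate Revenue Information

### 2.1 Problem formulation

The WtP has an arbitrary distribution $F$ on $[1,H]$. Write $L=\ln H$. Capacity is ample, demand is deterministic, and the market size is normalized to one. Price $p$ earns $R(p,F)=p\,\mathbb P(v\ge p)$, and $R^*(F)=\max_pR(p,F)$. A *schedule* is a probability measure $t$ on $[1,H]$, giving the share of time or of stores at each price. It earns
$$R(t,F)=\int R(p,F)\,dt(p).$$

A policy runs test schedules $t^1,\dots,t^N$, receives the *reports* $R(t^n,F)$, and selects a final schedule $t$. Its decisions are measurable functions of earlier reports and of its own random draws. We write $a=1$ for *sequential* testing, where $t^n$ may depend on earlier reports. We write $a=0$ for *simultaneous* testing, where it may not. The competitive ratio is
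$$c^a_N(H)=\sup_{\text{policies}}\ \inf_F\ \frac{\mathbb E\,R(t,F)}{R^*(F)} .$$
Clearly $c^0_N\le c^1_N$. The impossibility results allow the firm to know the market size, while the policies do not use it.

Eren and Maglaras also count the revenue earned while testing. If the tests occupy a fixed share $\lambda<1$ of the horizon, the resulting ratio lies between $(1-\lambda)c_N^a$ and $c_N^a$. The upper bound holds because the time average of all the schedules is itself an admissible final schedule. The exponents below therefore apply to that criterion as well.

The letter $C$ denotes absolute constants, which may change from line to line. The following family of markets is used repeatedly.

**Lemma 2.1** *Let $K=\lfloor\frac12\log_2H\rfloor\ge1$. For $x\in[0,2^K]^K$, let $F_x$ place mass $x_j2^{-K-j}$ at $2^{K+j}$ for $j=1,\dots,K$, and the remaining mass at $1$. Then $R^*(F_x)\ge\max_jx_j$. Moreover,*
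$$R(t,F_x)=t(\{1\})+\langle\alpha(t),x\rangle,$$
*where the vector $\alpha(t)\ge0$ depends only on $t$ and $\|\alpha(t)\|_1\le2$.*

**Proof:** The masses above $1$ sum to less than one, and price $2^{K+j}$ earns at least $x_j$. Price $1$ earns $1$. A price $p>1$ earns $\sum_{j:\,2^{K+j}\ge p}p2^{-K-j}x_j$, and these coefficients sum to at most $2$. Integrate against $t$. $\square$

As a benchmark, we record two elementary bounds. They show that both mixing and randomization are needed to improve on the order $1/L$ with fixed $N$.

**Proposition 2.1** *(a) A policy whose tests are single prices has ratio at most $2^N/(1+L)$. (b) For $H\ge4$, a policy whose test schedules are chosen deterministically has ratio at most $3(N+2)/\lfloor\frac12\log_2H\rfloor$. Both bounds allow sequential tests.*

**Proof:** (a) Let $F$ be a point mass at $v$, where $v$ has density $1/(v(1+L))$ on $[1,H)$ and an atom $1/(1+L)$ at $H$. Every fixed schedule then has expected ratio $1/(1+L)$. Once the policy's draws are fixed, each test has two possible outcomes. The final schedule is therefore one of at most $2^N$ fixed schedules.

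(b) Let $t^1,\dots,t^N$ be the tests run against $F_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Let $t$ be the expected final schedule. Consider the polytope of all $x\ge0$ that have the same inner products as $\mathbf 1$ with $\alpha(t^1),\dots,\alpha(t^N)$, $\alpha(t)$ and $\mathbf 1$. A vertex $x$ has at most $N+2$ nonzero coordinates, and they sum to $K$. Against $F_x$ the policy sees the same reports and earns at most $3$, while $R^*(F_x)\ge K/(N+2)$. $\square$

### 2.2 Characterization of the competitive ratio

Let $f_1=f_2=1$ and $f_{n+1}=f_n+f_{n-1}/2$. For either value of $a$, set
$$\gamma_1=1,\qquad\gamma_2=\tfrac32,\qquad\gamma_3=\tfrac{3+\sqrt{17}}4 .$$
For $N\ge4$, set
$$\gamma_N=3-\frac4N\quad(a=0),\qquad\qquad\gamma_N=3-\frac2{f_N}\quad(a=1).$$

**Theorem 2.1** *There are absolute constants $C$ and $H_0$ such that, for all $H\ge H_0$, $N\ge1$ and $a\in\{0,1\}$,*
$$\frac{L^{-1/\gamma_N}}{CN^2\ln L}\ \le\ c_N^a(H)\ \le\ (C\ln L)^{2N+2}\,L^{-1/\gamma_N}.$$

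**Table 1:** The exponent $1/\gamma_N$. Smaller values are better for the firm. Single-price tests have exponent $1$ for every fixed $N$.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | limit |
|---|---|---|---|---|---|---|---|
| Simultaneous | 1 | 2/3 | $(\sqrt{17}-3)/2$ | 1/2 | 5/11 | 3/7 | 1/3 |
| Sequential | 1 | 2/3 | $(\sqrt{17}-3)/2$ | 1/2 | 11/25 | 15/37 | 1/3 |

The first report leaves the exponent unchanged, and sequential testing first improves it at the fifth report. The next two results cover larger testing budgets.

**Theorem 2.2** *Let $H\ge H_0$. For all $N\ge1$,*
$$c^1_N(H)\le C\left(\frac{N\ln L}{L}\right)^{1/3}.$$
*If $C\ln L\le N\le L$, then*
$$c^0_N(H)\ge\frac{(N/L)^{1/3}}{C(\ln L)^{4/3}}.$$

**Theorem 2.3** *For all $H>1$ and $N\ge1$,*
$$H^{-1/N}\le c_N^0(H)\le c^1_N(H)\le1-\frac1C\min\left\{1,\frac{L}{N\ln 2N}\right\}.$$
*The guarantee on the left is achieved with single-price tests.*

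**Corollary 2.1** *As $H\to\infty$, we have $c^a_N(H)=(N/L)^{1/\gamma_N}L^{o(1)}$, uniformly over $1\le N\le L$.*

**Proof:** For the lower bound, use Theorem 2.1 if $N\le C\ln L$ and Theorem 2.2 otherwise. For the upper bound, use Theorem 2.1 if $N\le\sqrt{\ln L}$. Otherwise use Theorem 2.2 and the fact that $\gamma_N\to3$. $\square$

Both sides of Theorem 2.1 rest on one system of equations. Fix $N$ and $a$, and write
$$\gamma=\gamma_N,\qquad\beta=\gamma-1,\qquad q=\min\{\gamma,2\}.$$
Put $r_1=\max\{1-\beta,0\}$, and define $r_n$ for $n\ge2$ by
$$q(1-r_n)+a\,(r_1+\dots+r_{n-2})=\beta.\tag{1}$$

**Lemma 2.2** *We have $0\le r_1\le\dots\le r_N\le1$, $r_2>0$, and*
$$r_1+\dots+r_{N-1}=\beta.\tag{2}$$

**Proof:** Equation (2) is immediate for $N\le2$. For $N=3$ it reads $2-\gamma+1/\gamma=\gamma-1$, which $\gamma_3$ satisfies.

For $N\ge4$ we have $q=2$ and $r_1=0$. If $a=0$, then $r_n=2/N$ for $n\ge2$, and (2) follows. If $a=1$, differencing (1) gives $r_{n+1}=r_n+r_{n-1}/2$. Hence $r_n=f_{n-1}/f_N$ for $n\ge2$. In particular $r_{N+1}=1$, and (1) at $n=N+1$ is (2).

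Finally, $r_2=1-\beta/q$ is positive and at least $r_1$. The remaining inequalities follow from (1) and (2). $\square$

Informally, suppose one price earns $\mu$ times as much as a typical price. Report $n$ then measures its contribution to relative accuracy $\mu^{-r_n}$. Since the size of that contribution is unknown, one report is spent on fixing the scale. By (2), the others can single the price out from $\mu^\beta$ candidates.

## 3 Learning by Skimming

In this section $K=1+\lfloor\log_2H\rfloor$, and the firm uses only the prices $p_j=2^{j-1}$, $j=1,\dots,K$. Let $R_j=R(p_j,F)$ and $M=\max_jR_j$. Rounding an optimal price down to the grid shows that $M\ge R^*(F)/2$.

Schedules have nonnegative weights, but signed sums are available after one report. The uniform schedule on a nonempty set $S$ reveals $\sum_{j\in S}R_j$. If $|u(j)|\le2$, the schedule proportional to $3+u(j)$ on $S$ then reveals $\sum_{j\in S}u(j)R_j$. Errors of at most $\eta$ in the reports change these sums by at most $8|S|\eta$.

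### 3.1 A few reports

Define the power mean
$$\sigma=\Big(\frac1K\sum_jR_j^{\gamma}\Big)^{1/\gamma}\ \ge\ MK^{-1/\gamma}.$$

**Proposition 3.1** *For each $N\ge1$ and $a\in\{0,1\}$, some policy earns at least $\sigma/(CN^2\ln 2K)$ against every $F$. This remains true if each report has an error of at most $M/K$, which may depend on $F$ and on that test and earlier ones.*

The lower bound in Theorem 2.1 follows at once. The error allowance shows that the policy does not depend on reading many digits of an exact real number.

For $N\ge2$ the policy uses the following search. It has a parameter $\mu\in[1,K^{1/\gamma}]$ and tolerances $\varepsilon_n=\mu^{-r_n}/40$.

- **First report.** Put each index in $S$ independently with probability $\rho=\mu^\beta/K$. Set $S_1=S$ and $u_1\equiv1$, and obtain $Y_1=\sum_{j\in S}R_j$.

- **Reports $n=2,\dots,N$.** Let $U_n=S_{n-1}$ if $a=1$, and $U_n=S$ if $a=0$. For $j\in U_n$, draw $u_n(j)$ independently and uniformly from $[-2,-1]\cup[1,2]$. Obtain $Y_n=\sum_{j\in U_n}u_n(j)R_j$. If $r_{n-1}=0$, set $S_n=S_{n-1}$. Otherwise set
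$$S_n=\Big\{j\in S_{n-1}:\ \Big|\frac{Y_n}{u_n(j)}-\frac{Y_{n-1}}{u_{n-1}(j)}\Big|\le4\varepsilon_{n-1}|Y_n|\Big\}.$$

- **Final schedule.** Skim uniformly over $S_N$. If $S$ or $S_N$ is empty, charge $1$.

A price thus survives if attributing the signed sums entirely to it gives consistent estimates of its revenue. When $a=0$, the test schedules do not depend on the reports.

**Lemma 3.1** *Let $C_0=10240$. If $R_i\ge C_0N\mu\sigma$, the expected weight of $p_i$ in the final schedule is at least $\rho/8$, even with the errors allowed in Proposition 3.1.*

**Proof:** Condition throughout on $i\in S$, and write $h=R_i$. Since $r_n\le1$,
$$\varepsilon_nh/2\ \ge\ 128N\sigma\mu^{1-r_n}\ \ge\ 128\sigma.\tag{3}$$
Let $G_0$ be the event $|S|\le16K^{\beta/\gamma}$. We have $\mathbb E|S|\le1+\mu^\beta\le2K^{\beta/\gamma}$, so $\mathbb P(G_0)\ge7/8$. On $G_0$, reporting errors change each $Y_n$ by at most $128K^{\beta/\gamma}M/K\le128\sigma$.

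For $n\ge1$, let $G_n$ be the event that $G_{n-1}$ holds and $|Y_n-hu_n(i)|\le\varepsilon_nh$. As the only exception, put $G_1=G_0$ if $r_1=0$.

*Step 1: index $i$ survives on $G_n$.* Argue by induction, and suppose $r_{n-1}>0$. Both $Y_n/u_n(i)$ and $Y_{n-1}/u_{n-1}(i)$ are within $\varepsilon_{n-1}h$ of $h$. Also $|Y_n|\ge h/2$. Hence $i\in S_n$.

*Step 2: other indices rarely survive.* We claim that for $j\ne i$,
$$\mathbb P(G_n,\ j\in S_n)\le\rho\,\mu^{-(r_1+\dots+r_{n-1})}.\tag{4}$$
This is clear for $n=1$, and the induction step is trivial if $r_{n-1}=0$. Otherwise, survival of $j$ on $G_n$ implies
$$\Big|\frac{u_n(i)}{u_n(j)}-\frac{Y_{n-1}}{h\,u_{n-1}(j)}\Big|\le\varepsilon_n+4\varepsilon_{n-1}(2+\varepsilon_n)\le10\varepsilon_{n-1}.$$
Given the past and $u_n(i)$, the ratio $u_n(i)/u_n(j)$ has density at most $2$. The displayed inequality therefore has conditional probability at most $40\varepsilon_{n-1}=\mu^{-r_{n-1}}$. This proves (4).

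*Step 3: the other prices interfere little.* For $n\ge2$, let $I_n=\sum_{j\in U_n\setminus\{i\}}u_n(j)R_j$. The weights are independent and centered, and $q\le2$. Thus
$$\mathbb E\big[|I_n|^q\mid\text{past}\big]\le\Big(4\sum_{j\in U_n\setminus\{i\}}R_j^2\Big)^{q/2}\le2^q\sum_{j\in U_n\setminus\{i\}}R_j^q .$$
By (4) and (1), for $j\neq i$,
$$\mathbb P(G_{n-1},\ j\in U_n)\le\rho\,\mu^{-a(r_1+\dots+r_{n-2})}=\mu^{q(1-r_n)}/K.$$
Since $q\le\gamma$, we have $\sum_jR_j^q\le K\sigma^q$. It follows that
$$\mathbb E\big[|I_n|^q;\,G_{n-1}\big]\le(2\sigma\mu^{1-r_n})^q.$$
Markov's inequality and (3) now give $\mathbb P(G_{n-1}\setminus G_n)\le1/(64N)$.

The same bound holds for $n=1$. Indeed, if $r_1>0$, then $\sum_{j\in S\setminus\{i\}}R_j$ has mean at most $\sigma\mu^\beta=\sigma\mu^{1-r_1}$.

Consequently $\mathbb P(G_N)\ge3/4$. By (4) and (2), $\mathbb E[\,|S_N\setminus\{i\}|;\,G_N]\le1$. So with probability at least $1/2$, the set $S_N$ contains $i$ and at most three other indices. Multiplying by $\mathbb P(i\in S)=\rho$ completes the proof. $\square$

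**Proof of Proposition 3.1:** For $N=1$, the uniform schedule on the grid earns $\sigma$. For $N\ge2$, use that schedule with probability $1/2$. Otherwise run the search, with $\mu$ uniform over the powers of two in $[1,K^{1/\gamma}]$.

We claim that every price $p_i$ receives expected weight at least
$$\frac1{16K(1+\log_2K)}\Big(\frac{R_i}{2C_0N\sigma}\Big)^{\beta}.$$
If $R_i<C_0N\sigma$, the uniform schedule provides this weight. Otherwise $R_i/(C_0N\sigma)$ lies in $[1,K^{1/\gamma}]$, and we apply Lemma 3.1 with the largest power of two not exceeding it.

Multiply by $R_i$ and sum over $i$. The result follows from $\sum_iR_i^{1+\beta}=K\sigma^{1+\beta}$ and $\beta<2$. $\square$

### 3.2 Many reports

With more reports the firm can estimate every sampled revenue by correlating with random signs, as in Charikar et al. (2002).

**Proof of the lower bound in Theorem 2.2:** Put $k=(N-1)/(64\ln 8K)$ and $\delta=(k/K)^{1/3}$. In the stated range, $1\le k\le K$.

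With probability $1/2$, use the four-report simultaneous policy of Proposition 3.1. Since $\gamma_4=2$, it earns at least $\delta M/(C\ln K)$ whenever $\sum_jR_j^2\ge K\delta^2M^2$.

With the remaining probability, sample $S$ at rate $\delta/2$. Obtain $N-1$ sums $Y_n=\sum_{j\in S}u_n(j)R_j$ with independent uniform signs $u_n(j)$. Charge the price in $S$ that maximizes
$$\hat R_j=\frac1{N-1}\sum_nu_n(j)Y_n.$$

To analyze this branch, suppose $\sum_jR_j^2<K\delta^2M^2$, and let $R_i=M$. The sum $\sum_{j\in S\setminus\{i\}}R_j^2$ has mean at most $kM^2/2$. So with probability at least $\delta/4$, we have both $i\in S$ and $\sum_{j\in S}R_j^2\le2kM^2$.

Fix such an $S$ and an index $j\in S$, and condition on the signs of $j$. Hoeffding's inequality gives
$$\mathbb P\big(|\hat R_j-R_j|>M/4\big)\le2e^{-(N-1)/(64k)}=\frac1{4K}.$$
With conditional probability at least $3/4$, all estimates are therefore accurate, and the chosen price earns at least $M/2$.

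In either case the policy earns at least $\delta M/(C\ln K)$. $\square$

## 4 The Limits of Learning

### 4.1 Markets with hidden segments

By Lemma 2.1, a report from the market $F_x$ amounts to a linear measurement of $x$. A *search rule* makes $N\le K$ measurements $\langle\alpha_n,x\rangle$ of a vector $x\in\mathbb R^K$ and names an index $J=J(x)$. It is deterministic, and $\alpha_n$ may depend on earlier answers only if $a=1$.

We may assume that $\alpha_1,\dots,\alpha_N$ are always linearly independent. A redundant measurement can be computed from earlier answers and replaced by a coordinate vector outside their span.

Fix a mean $m$ and a covariance matrix $\Sigma\succeq I$. Apply Gram–Schmidt to $\alpha_1,\dots,\alpha_N$ in the inner product $u^\top\Sigma u'$, and call the results $w_1,\dots,w_N$. Then $\|w_n\|_2\le1$. The variables $z_n=\langle w_n,x-m\rangle$ carry the same information as the answers. Thus $w_n$ is a function of $z_1,\dots,z_{n-1}$, and $J$ is a function of $z$.

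Suppose $x$ is Gaussian with mean $m+\theta e_i$ and covariance $\Sigma$. Conditioning on $z_1,\dots,z_{n-1}$ fixes $n-1$ linear forms that are uncorrelated with $\langle w_n,x\rangle$. Hence $z$ has density
$$\prod_{n=1}^N\varphi\big(z_n-\theta w_n(i)\big),\tag{5}$$
where $\varphi$ is the standard normal density.

**Lemma 4.1** *If $\mathbb P_i$ denotes the law (5), then $\sum_i\mathbb P_i(J=i)\le2+N\theta^2$.*

**Proof:** Let $\phi_i$ be the density (5), and let $\phi_0$ be the density for $\theta=0$. Pointwise, $\phi_i\le2\phi_0+2(\sqrt{\phi_i}-\sqrt{\phi_0})^2$. Moreover,
$$\int(\sqrt{\phi_i}-\sqrt{\phi_0})^2\le\int\phi_0\ln\frac{\phi_0}{\phi_i}=\frac{\theta^2}2\,\mathbb E_0\sum_nw_n(i)^2.$$
Integrate the pointwise bound over $\{J=i\}$, sum over $i$, and use $\|w_n\|_2\le1$. $\square$

We now describe the adversary. Let $K=\lfloor\frac12\log_2H\rfloor$ be large, and put $A=4\sqrt{\ln K}$. A standard normal variable exceeds $A$ in absolute value with probability at most $2K^{-8}$.

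Choose a set of *heights* $\mathcal B\subset[1,K]$, consisting either of one number or of powers of two that are at least $2$. Choose probabilities $\pi_b\le1/2$ for $b\in\mathcal B$. Draw
$$x_j=(A+g_0)+(A+g_j)+\sum_{b\in\mathcal B}B_{jb}\,b\,(A+g_{jb}),\qquad j=1,\dots,K.\tag{6}$$
Here the $g$'s are standard normal, $B_{jb}$ is Bernoulli with mean $\pi_b$, and all variables are independent. The three terms represent a common demand level, small local variation, and rare valuable segments of uncertain size.

Given $B=(B_{jb})$, the vector $x$ is Gaussian with covariance
$$\Sigma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(d_j^2),\qquad d_j^2=1+\sum_bB_{jb}b^2.\tag{7}$$
Let $\Omega$ be the event that all the $g$'s lie in $[-A,A]$. Then $\mathbb P(\Omega^c)\le2K^{-6}$. On $\Omega$ we have $0\le x_j\le8AK\le2^K$, so $F_x$ is a valid market.

For $b\in\mathcal B$, let $\theta=b(A+g')$ with a new independent standard normal $g'$. Define
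$$W_b=\sup\ \sum_{i=1}^K\mathbb P\big(J(x+\theta e_i)=i\big).$$
The supremum is over search rules of type $a$ with $\alpha_1\ge0$ and $\|\alpha_1\|_1=1$. Thus $W_b$ is the effective number of positions at which the firm can find an extra segment of height $b$.

**Lemma 4.2** *If the largest height $b^*$ has $\pi_{b^*}\ge1/K$, then*
$$c_N^a(H)\le\frac C{b^*}\Big(1+\sum_{b\in\mathcal B}b\,\pi_bW_b\Big).$$

**Proof:** With probability at least $1-e^{-1/2}$, some $j$ has $B_{jb^*}=1$ and $g_{jb^*}\ge0$. Hence $\mathbb E[R^*(F_x);\Omega]\ge Ab^*/3$.

Take any policy, extended arbitrarily to reports that no market produces. From its final schedule $t$, draw an index $J$ with $\mathbb P(J=j\mid t)\ge\alpha(t)_j/2$. Once all of these draws are fixed, $J$ is computed by a search rule of the kind above. By Lemma 2.1 and (6),
$$\mathbb E[R(t,F_x);\Omega]\le1+2\,\mathbb E[x_J;\Omega]\le1+8A+4A\sum_bb\,\mathbb P(B_{Jb}=1).$$

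The law of $x$ given $B_{ib}=1$ is the law of $x+\theta e_i$ given $B_{ib}=0$. The latter condition has probability at least $1/2$. Therefore
$$\mathbb P(B_{Jb}=1)=\pi_b\sum_i\mathbb P(J=i\mid B_{ib}=1)\le2\pi_bW_b.$$
Finally, the policy's worst-case ratio is at most $\mathbb E[R(t,F_x);\Omega]\,/\,\mathbb E[R^*(F_x);\Omega]$. $\square$

**Proof of the upper bound in Theorem 2.2:** Let $b=(K/(NA^2))^{1/3}$. If $b<1$, the claimed bound is trivial. Otherwise take $\mathcal B=\{b\}$ and $\pi_b=1/K$. Applying Lemma 4.1 conditionally on $B$ and $\theta$ gives
$$W_b\le2+Nb^2(A^2+1)\le4Nb^2A^2.$$
Hence $b\pi_bW_b\le4$, and Lemma 4.2 yields $c^1_N(H)\le C/b$. $\square$

### 4.2 The exact exponent

For Theorem 2.1 the adversary uses a power law:
$$\mathcal B=\{2,4,8,\dots\}\cap[2,K^{1/\gamma}],\qquad\pi_b=b^{-\gamma}.\tag{8}$$

Fix a search rule and a height $b\in\mathcal B$. Given $B$, form $w_n$ and $z_n$ using the conditional mean of $x$ and the covariance (7). Put $q_1=1$, $q_n=q$ for $n\ge2$, and $D=40\ln K$. Call an outcome $(B,z)$ *regular* if
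$$\#\{j:|w_n(j)|\ge\tau\}\le D\tau^{-q_n}\qquad\text{for all }\tau>0\text{ and }1\le n\le N-1.\tag{9}$$
This says that a report cannot be sensitive to many segments at once.

**Lemma 4.3** *For each $i$, the outcome on input $x+\theta e_i$ is regular with probability at least $1-K^{-4}$.*

The proof is in the Appendix. We can now show that the search of Section 3.1 has the best possible exponent.

**Proposition 4.1** *Under (8), with $N\le K$, every $b\in\mathcal B$ satisfies $W_b\le(C\ln K)^{2N+1}b^\beta$.*

**Proof:** Fix $B$. Let $\mathbb Q_i$ be the law of $z$ on input $x+\theta e_i$, that is, (5) averaged over $\theta$.

Define the *profile* of index $i$ at $z$ to be $s=(s_1,\dots,s_N)$, where $s_n$ is the least power of two that is at least $\max\{1,b|w_n(i)|\}$. Since $1\le s_n\le b$, there are at most $(1+\log_2K)^N$ profiles.

By (5), the variables $z_n-\theta w_n(i)$ are standard normal. Except with probability $2(N+1)K^{-8}$, they all lie in $[-A,A]$ and $|\theta|\le2Ab$. In that case
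$$|z_n|\le3As_n\qquad\text{for all }n.\tag{10}$$

Fix a profile $s$. Let $T_i$ be the set of $z$ such that $J=i$, index $i$ has profile $s$, (10) holds, and $(B,z)$ is regular. We bound $V=\sum_i\mathbb Q_i(T_i)$ in two ways.

Both bounds use the uncertainty in $\theta$, whose density is at most $1/b$. At the first $n$ coordinates of any point of $T_i$, the marginal density of $(z_1,\dots,z_n)$ under $\mathbb Q_i$ is at most
$$\mathbb E_\theta\,\varphi\big(z_n-\theta w_n(i)\big)\le\min\Big\{1,\frac1{b|w_n(i)|}\Big\}\le\frac2{s_n}.\tag{11}$$
By (10), those $n$ coordinates lie in a box of volume $(6A)^ns_1\cdots s_n$.

*First bound.* The sets $T_i$ are disjoint. Taking $n=N$ in (11) gives
$$V\le2(6A)^N\,s_1\cdots s_{N-1}.\tag{12}$$

*Second bound.* Let $n\le N-1$ satisfy $s_n\ge2$. On $T_i$ we then have $|w_n(i)|>s_n/(2b)$. The prefix $(z_1,\dots,z_{n-1})$ determines $w_n$. So by (9), each prefix extends to a point of $T_i$ for at most $D(2b/s_n)^{q_n}$ indices $i$.

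If $n=1$ or $a=0$, then $w_n$ does not depend on $z$, and at most that many of the sets $T_i$ are nonempty. Otherwise, sum the marginal densities of the prefix over these indices, apply (11) at $n-1$, and integrate over the box. In all cases,
$$V\le8D(6A)^N\,(b/s_n)^{q_n}\,(s_1\cdots s_{n-2})^a,\tag{13}$$
where empty products equal one.

If $s_n\le b^{r_n}$ for all $n\le N-1$, then (12) and (2) give $V\le2(6A)^Nb^\beta$.

Otherwise let $n\le N-1$ be the first index with $s_n>b^{r_n}$. Then $s_n\ge2$, and (13) gives
$$V\le8D(6A)^N\,b^{\,q_n(1-r_n)+a(r_1+\dots+r_{n-2})}.$$
For $n\ge2$, the exponent equals $\beta$ by (1). For $n=1$, it equals $1-r_1\le\beta$.

Thus $V\le8D(6A)^Nb^\beta$ for every profile and every $B$. Sum over profiles and average over $B$. By Lemma 4.3, failures of (9) or (10) add at most $K\big(K^{-4}+2(N+1)K^{-8}\big)\le1$. $\square$

**Proof of the upper bound in Theorem 2.1:** The bound is trivial if $N>K$. Otherwise use (8). Then $b^*>K^{1/\gamma}/2$ and $\pi_{b^*}\ge1/K$. Since $b\,\pi_b\,b^\beta=1$, Lemma 4.2 and Proposition 4.1 give
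$$c_N^a(H)\le CK^{-1/\gamma}\big(1+|\mathcal B|(C\ln K)^{2N+1}\big).$$
The claim follows because $|\mathcal B|\le\log_2K$ and $K$ is of order $L$. $\square$

### 4.3 Approaching the full-information revenue

The gains of Section 3 come from prices whose revenue is large enough to stand out in a total. To come close to the optimum, the firm must also detect prices that are only slightly better than the rest. There, mixing offers little.

**Proof of Theorem 2.3:** For the lower bound, test the prices $H^{j/N}$, $j=0,\dots,N-1$, and charge the best. Rounding an optimal price down to this grid loses at most a factor $H^{1/N}$. This is the usual geometric grid, as in Chen et al. (2018).

For the upper bound, let $K=\lceil C_1N\ln2N\rceil$ and $A=4\sqrt{\ln K}$. Take the absolute constant $C_1$ so large that $2+16A^2N\le K/4$. Put $\delta=\min\{1,L/K\}$ and $p_j=e^{j\delta}$ for $j=0,\dots,K$.

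Let $x=g+4Ae_I$, where $g$ is standard normal in $\mathbb R^K$ and $I$ is an independent uniform index. Let $\Omega$ be the event $\|g\|_\infty\le A$, which has probability at least $1/2$. On $\Omega$, let $F$ be the distribution on $\{p_0,\dots,p_K\}$ with
$$R(p_0,F)=1,\qquad R(p_j,F)=1+\frac{\delta x_j}{20A}\quad(j\ge1).$$
These revenues lie in $[1-\delta/20,\,1+\delta/4]$, so any two differ by a factor of at most $e^\delta$. The sale probabilities $R(p_j,F)/p_j$ are therefore nonincreasing, and $F$ exists.

A price $p\in(p_{j-1},p_j]$ earns $(p/p_j)R(p_j,F)$, and a price above $p_K$ earns nothing. Every report is thus a known affine function of $x$.

Draw a price from the final schedule, and let $J$ index the interval $(p_{J-1},p_J]$ that contains it. Put $J=1$ if there is no such interval. Fixing the draws and applying Lemma 4.1 with $\Sigma$ the identity gives $\mathbb P(J=I)\le1/4$. Hence $\mathbb P(J\ne I\mid\Omega)\ge1/2$.

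On $\Omega\cap\{J\ne I\}$, the drawn price earns at most $1+\delta/20$, while $R^*(F)\ge1+3\delta/20$. Its ratio is then at most $1-\delta/12$. It follows that $c^1_N(H)\le1-\delta/24$. $\square$

We have not determined the powers of $\ln\ln H$ in Theorems 2.1 and 2.2, nor whether the factor $\ln2N$ in Theorem 2.3 can be removed.

## 5 Appendix

**Proof of Lemma 4.3:** The vector $w_1$ is a positive multiple of $\alpha_1\ge0$. Since $\Sigma\succeq\mathbf 1\mathbf 1^\top$, we have $\|w_1\|_1=\langle w_1,\mathbf 1\rangle\le1$. Thus (9) always holds for $n=1$. It also always holds when $q_n=2$, because $\|w_n\|_2\le1$. The only remaining case is $N=3$ and $n=2$, where $q_2=\gamma<2$.

Call a nonempty set $T$ of indices *quiet* if $|T|>D\max_{j\in T}d_j^\gamma$. By (7), $d_j|w_2(j)|\le1$ for every $j$. So if (9) fails at $\tau$, the set $\{j:|w_2(j)|\ge\tau\}$ is quiet.

*A fixed set.* If $|T|\le D$, then $T$ is not quiet. Otherwise let $h$ be the least power of two with $Dh^\gamma\ge|T|$. Then $h\ge2$ and $h^\gamma\le4|T|/D\le K$, so $h\in\mathcal B$. The set can be quiet only if $B_{jh}=0$ for all $j\in T$. This has probability at most
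$$\exp(-|T|h^{-\gamma})\le e^{-D/4}=K^{-10}.$$

*A fixed plane.* Let $P$ be a two-dimensional subspace of $\mathbb R^K$. The equations $u(j)=\pm1$ define at most $2K$ lines in $P$. They divide it into at most $2(2K)^2+1\le9K^2$ vertices, edges and regions. On each of these the set $\{j:|u(j)|\ge1\}$ is constant. Call $P$ *bad* if one of these sets is quiet. A fixed plane is bad with probability at most $9K^{-8}$.

*The plane chosen by the rule.* Let $y=\langle\alpha_1,x+\theta e_i\rangle$ be the first answer. The vector $w_2$ lies in the plane $P(y)$ spanned by $\alpha_1$ and $\alpha_2(y)$. An irregular outcome therefore requires $P(y)$ to be bad.

For each fixed $y$, the plane $P(y)$ does not depend on $B$. Given $B$ and $\theta$, the answer $y$ is normal with variance at least $\langle\alpha_1,\mathbf 1\rangle^2=1$, so its density is at most $1$. By Fubini's theorem,
$$\mathbb P\big(P(y)\text{ is bad},\ |y|\le K^2\big)\le2K^2\cdot9K^{-8}.$$
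On $\Omega\cap\{|g'|\le A\}$ we have $|y|\le10AK\le K^2$. The probability of an irregular outcome is thus at most $18K^{-6}+2K^{-6}+2K^{-8}\le K^{-4}$. $\square$
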